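\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\newcommand{\E}{{\rm E}}
\newcommand{\rb}{\bar\rho}
\newcommand{\ep}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Maximin Tests for Equality of Two Large Scale Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent \citet{Koo} test the equality of two covariance matrices by the trace of the Beta-matrix and leave open which test is best. We answer this for normal data and one-sided alternatives, with no invariance restriction on the test and no assumption on the common covariance matrix. For every bounded spectrum of $\Sigma_1\Sigma_2^{-1}$, of any rank, we find the exact asymptotic maximin power when $n_1$ and $n_2$ increase at the same rate and $p$ increases at least as fast. It is given by a convex program over doubly stochastic matrices and is attained by explicit tests. It follows that the phase transition of the spiked $F$-matrix is the detection limit for all tests, that no affine invariant test is maximin against proportional alternatives, and that for $p\ge N=n_1+n_2$ the critical number of spikes is $p-N$ plus a term of order $N^{1/3}$.
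\end{abstract}

\section{Introduction}

Let $\mathbf z_i^{(l)}$, $i=1,\ldots,n_l$, be independent $N_p(0,\Sigma_l)$ vectors for $l=1,2$. We consider
\begin{equation}\label{hyp}
\mathcal H_0:\Sigma_1=\Sigma_2\quad\mbox{versus}\quad
\mathcal H_1:\Sigma_1-\Sigma_2\succeq0,\ \ \Sigma_1\ne\Sigma_2,
\end{equation}
where $\Sigma_2\succ0$ is unknown and unrestricted. This is the problem of detecting a signal in noise of unknown covariance. It includes all alternatives simulated by \citet{Koo}, who find that the trace of the Beta-matrix is more powerful than the modified likelihood ratio tests of \citet{Zhang19}; see also \citet{Zhang20}. They make no claim of optimality.

The closest optimality result is that of \citet{JO}. They obtain the power envelope of affine invariant tests against a single spike when $p\le\min(n_1,n_2)$. The envelope reaches one at the phase transition of the $F$-matrix found by \citet{NS}. The tests of \citet{LC} and \citet{CLX} allow larger $p$, under conditions on the covariance matrices. For the one-sample problem, see \citet{CM}, \citet{OMH} and \citet{HPT}.

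Invariant envelopes do not tell us what the best test can do. The Hunt--Stein theorem fails for the general linear group, as Stein showed (see \citealp{EG}), and affine invariant tests have no power at all when $p\ge n_1+n_2$. The classical remedy is to use the triangular group, as in the local, fixed dimensional theory of \citet{GK}. We follow that route and determine the maximin power over all tests, at every rank and on both sides of $p=n_1+n_2$.

Section 2 gives the statistics and the main theorem. Section 3 evaluates the power for three families of alternatives, and Section 4 contains some remarks.

\section{Maximin statistics}

Write $N=n_1+n_2$, $\rho=n_1/N$ and $\rb=1-\rho$. Let $\theta_1\ge\cdots\ge\theta_p\ge1$, and let $\mathcal H(\theta)$ be the set of pairs for which $\Sigma_1\Sigma_2^{-1}$ has these eigenvalues. For a fixed $\alpha\in(0,1)$, the maximin power is
\[
\mathcal M(\theta)=\sup_\phi\ \inf_{(\Sigma_1,\Sigma_2)\in\mathcal H(\theta)}\E_{\Sigma_1,\Sigma_2}\,\phi ,
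\]
where $\phi$ ranges over all tests with $\E_{\Sigma,\Sigma}\,\phi\le\alpha$ for every $\Sigma\succ0$. Put
\[
\delta_a=\delta(\theta_a),\qquad \delta(t)=\frac{\rho\rb\,(t-1)}{1+\rho(t-1)},\qquad
w_i=\frac{(N-i)_+(N-i+1)_+}{N\rho\rb}.
\]
The numbers $\rho+\delta_a$ are the eigenvalues of the population Beta-matrix $n_1\Sigma_1(n_1\Sigma_1+n_2\Sigma_2)^{-1}$. For a $p\times p$ doubly stochastic matrix $\pi$, let
\begin{equation}\label{Psi}
g_{ab}=\delta_a\delta_b\sum_{i=1}^pw_i\pi_{ai}\pi_{bi},\qquad
\Psi_L(\pi)=\sum_{l=1}^L\frac1{2l}\sum_{a,b}g_{ab}^{\,l},
\end{equation}
and define
\begin{equation}\label{D}
D(\theta)^2=\min_\pi\Psi_\infty(\pi)
=\min_\pi\Big\{-\frac12\sum_{a,b=1}^p\log\Big(1-\delta_a\delta_b\sum_{i=1}^pw_i\pi_{ai}\pi_{bi}\Big)\Big\}.
\end{equation}
The objective is $+\infty$ if some $g_{ab}\ge1$. Each $\Psi_L$ is convex. Indeed, $g_{ab}=x_a^\top x_b\ge0$ with $x_a$ linear in $\pi$, and along a line the second derivative of $\sum g_{ab}^l$ is $\sum\{l(l-1)g_{ab}^{l-2}\dot g_{ab}^2+2l\,g_{ab}^{l-1}\dot x_a^\top\dot x_b\}$, which is nonnegative by the Schur product theorem.

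To build the tests, stack the observations in an $N\times p$ matrix $X$, first sample on top. Let $P$ be the projection on the first $n_1$ coordinates of $\mathbb R^N$, $\bar P=I-P$ and $Y=P-\rho I$. For $k\le\min(p,N-1)$, let $X_k$ consist of the first $k$ columns of $X$, and put
\[
\Pi_k=I-X_k(X_k^\top X_k)^{-1}X_k^\top,\qquad F_k=I-\frac N{N-k}\Pi_k .
\]
For a sequence $h$ that vanishes beyond $\min(p,N-1)$, define
\[
F(h)=\sum_k(h_k-h_{k+1})F_k,\qquad T_l(h)=\tr\{(YF(h))^l\}.
\]
If $\mathbf B^{(k)}$ is the Beta-matrix of the first $k$ variables, then $\tr(YF_k)=\frac N{N-k}(\tr\mathbf B^{(k)}-\rho k)$. So $T_1(h)$ is a weighted sum of the trace statistics of \citet{Koo} over nested sets of variables. We have $\tr F_k=0$ and $\tr F_kF_{k'}=Nk/(N-k)$ for $k\le k'$, which gives
\begin{equation}\label{inner}
\frac{\rho\rb}N\tr F(h)F(h')=\sum_i\frac{h_ih_i'}{w_i}=:\langle h,h'\rangle .
\end{equation}
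Our tests reject for large values of
\begin{equation}\label{stat}
\mathcal T=\sum_{l=1}^L\frac1{2l}\sum_aT_l(h_a),\qquad h_{ai}=\delta_aw_i\pi_{ai},
\end{equation}
where $\pi$ minimizes $\Psi_L$. The null distribution does not depend on $\Sigma$, so the level can be controlled exactly.

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{thm}\label{main}
Fix $\ep_0>0$. As $N\to\infty$,
\[
\mathcal M(\theta)=\Phi\big(D(\theta)-z_\alpha\big)+o(1),
\]
uniformly over $\min(n_1,n_2,p)\ge\ep_0N$ and $\theta\in[1,1/\ep_0]^p$.
\end{thm}
\begin{proof}
See the Appendix.
\end{proof}

The proof specifies tests that attain this value. If $\lim p/N<1$ and $\sum\delta_a$ is bounded, we use \eqref{stat} with $w$ made constant on $S$ blocks, where $S$ and $L$ increase slowly. Otherwise $L=1$ suffices, together with a safeguard of vanishing size.

Informally, $\pi_{ai}$ is the share of the $a$th signal direction that falls on the $i$th variable after Cholesky whitening. Late variables are less informative, because regression on the earlier ones uses up degrees of freedom. The least favorable alternative hides the signal there, as far as orthogonality of the signal directions permits.

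\section{Power study}

In this section we keep the assumptions of Theorem \ref{main} and suppose that $\rho$ converges and $p/N\to c\in(0,\infty]$.

\begin{cor}[low rank]\label{low}
Let $c<1$, and let only $r=o(N)$ of the $\theta_a$ exceed one. For large $N$,
\[
D(\theta)^2=-\frac12\sum_{a,b\le r}\log(1-u_au_b),\qquad u_a=\delta_a\sqrt{\frac{N-p}{\rho\rb\,p}},
\]
with $D=\infty$ if $u_1\ge1$.
\end{cor}
\begin{proof}
We have $\sum_{i\le p}w_i^{-1}=\rho\rb\,p/(N-p)$. Let $x_a=(\delta_aw_i^{1/2}\pi_{ai})_i$, and let $e$ be the unit vector proportional to $(w_i^{-1/2})_i$. Then $e^\top x_a=u_a$, so $\sum g_{ab}^l=|\sum_ax_a^{\otimes l}|^2\ge(\sum_au_a^l)^2$. Equality holds if $\pi_{ai}\propto1/w_i$ for $a\le r$. These $r$ rows have column sums $O(r/N)$, so they extend to a doubly stochastic matrix.
\end{proof}

The weights $1/w_i$ are those of \citet{GK}. For $r=1$ we recover the envelope of \citet{JO}, now as a bound on the guaranteed power of every test. Put $y_l=p/n_l$. If $y_2<1$, then $u_1=1$ exactly when $\theta_1=(1+\sqrt{y_1+y_2-y_1y_2})/(1-y_2)$, the phase transition of the $F$-matrix. Hence no test is uniformly consistent against a fixed number of fixed spikes below that value. If $y_2\ge1$, this holds however large the fixed spikes are.

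\begin{cor}[proportional alternatives]\label{prop}
Let $\Sigma_1=(1+a/n_1)\Sigma_2$ with $a>0$ fixed. Then
\[
D^2\to\frac{a^2\rb}{6\rho}\{1-(1-c)_+^3\}.
\]
If $c<1$, the best limiting power of an affine invariant test is $\Phi(D_{\rm tr}-z_\alpha)$, where $D_{\rm tr}^2=a^2\rb\,c(1-c)/(2\rho)$, and the one-sided trace test attains it. The efficiency $\lim D_{\rm tr}^2/D^2$ equals $(1-c)/(1-c+c^2/3)<1$.
\end{cor}
\begin{proof}
Here all $\delta_b$ equal $\delta_1\sim a\rb/N$. So $\Psi_1=\frac12\delta_1^2\sum w_i$ for every $\pi$, and $\Psi_\infty-\Psi_1\to0$ for the uniform $\pi$. The power of the trace test follows from \eqref{clt} in the Appendix, with $l=1$ and $k_1=p$. By Lemma \ref{smooth} with $R=P$, the alternative with $\Sigma_2=I$ is within $O(1/r)$ in total variation of a random rotation of $r$ equal spikes with the same $\tr\Sigma_1$. An invariant test has constant power on the class $\mathcal H(\theta)$ of these spikes, so this power is at most $\mathcal M(\theta)$. Apply Corollary \ref{low} and let $r\to\infty$.
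\end{proof}

This explains the comparison made by \citet{Koo} for normal data, and shows that their test can be improved for all $\Sigma_2$ at once. Table \ref{tab} evaluates the formulas in their four largest designs and in one with $p=N$.

\begin{table}[htb]
\centering\footnotesize
\begin{tabular}{lccccc}
\hline
$(n_1,n_2,p)$&(360,320,400)&(288,400,360)&(400,288,360)&(400,400,360)&(400,400,800)\\ \hline
best invariant&0.74&0.90&0.67&0.79&0.05\\
maximin&0.83&0.94&0.74&0.83&0.89\\ \hline
\end{tabular}
\caption{Asymptotic one-sided powers for $a=7$ and $\alpha=0.05$, computed from the formulas.}
\label{tab}
\end{table}

\begin{cor}[more variables than observations]
Let $p\ge N$. Suppose that $r$ of the $\theta_a$ equal a fixed $t>1$, that the others equal one, and that $\{r-(p-N)\}/N^{1/3}\to x\in[-\infty,\infty]$. Then
\[
D^2\to\frac{\delta(t)^2\,x_+^3}{12\rho\rb}.
\]
\end{cor}
\begin{proof}
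By Part 2 of the Appendix it suffices to minimize $\Psi_1=\frac12\sum w_id_i^2$ subject to $0\le d_i\le\delta(t)$ and $\sum d_i=r\delta(t)$. The $p-N+1$ coordinates $i\ge N$ cost nothing and are filled first. On the others, $d_i=\delta(t)\min\{1,J^2/(j(j+1))\}$ for some $J\ge0$, where $j=N-i$. For finite $x$, the constraint gives $2J/N^{1/3}\to x_+$, and the cost is $2\delta(t)^2J^3/(3N\rho\rb)+o(1)$. Infinite $x$ follows because the cost is monotone in $r$.
\end{proof}

\section{Conclusion}

Formula \eqref{D} gives the largest power that can be guaranteed in \eqref{hyp} without knowledge of the common covariance matrix. Affine invariance costs nothing asymptotically against a single spike, but it does cost power against proportional alternatives. Unknown means only replace $n_l$ by $n_l-1$, as one sees by adding translations to the group in Lemma \ref{HS}.

The theorem is limited to normal data, bounded $\theta$ and one-sided alternatives. The optimal test depends on $\theta$ and on an ordering of the variables fixed in advance, although its guarantee is the same for every ordering. The maximin power when $\Sigma_1-\Sigma_2$ is indefinite remains open.

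\section*{Appendix: Proof of Theorem \ref{main}}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\E_0$ for expectation under $\mathcal H_0$. Constants may depend on $\ep_0$ and on parameters held fixed as $N\to\infty$. We use concentration on $SO(N)$: a function that is $1$-Lipschitz for $\|\cdot\|_F$ has sub-Gaussian fluctuations of order $N^{-1/2}$. The first three lemmas are known.

\begin{lem}[Hunt--Stein; \citealp{LR}, Sections 6.5 and 8.5]\label{HS}
The supremum defining $\mathcal M(\theta)$ may be restricted to tests invariant under $X\mapsto XA^\top$ for all invertible lower triangular $A$. These are the tests that depend only on $(\Pi_k)_{k\le\min(p,N-1)}$.
\end{lem}

The theorem applies because the triangular group is solvable. The maximal invariant comes from Gram--Schmidt orthogonalization. Under $\mathcal H_0$, the ranges of the $\Pi_k$ form a uniformly random chain of subspaces.

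\begin{lem}[\citealp{MP}]\label{free}
Let $O$ be Haar on $O(N)$. Let $A,B_1,\ldots,B_m$ be deterministic, symmetric, traceless and bounded in norm, and suppose that $A$ and the family $(B_i)$ each have convergent normalized trace moments. Put $\tilde A=OAO^\top$. Every alternating product of $\tilde A$ and the $B_i$ has trace $o(N)$ in $L^1$. The centered variables $\tr(\tilde AB_{i_1}\cdots\tilde AB_{i_l})$ are jointly asymptotically normal. Their limiting covariance is zero for words of different lengths. For words $\mathbf i,\mathbf j$ of length $l$, it is
\[
\lim\ (N^{-1}\tr A^2)^l\sum_\sigma\prod_{t=1}^lN^{-1}\tr(B_{i_t}B_{j_{\sigma(t)}}),
\]
where $\sigma$ runs over the $2l$ maps $t\mapsto s\pm t$ modulo $l$, counted with multiplicity.
\end{lem}

\begin{lem}[rounding, after \citealp{ST}]\label{round}
Let $x_a\ge0$, and let $(\pi_{as})$ be nonnegative with row sums one and integer column sums $m_s$. The indices $a$ can be partitioned into sets $J_s\subset\{a:\pi_{as}>0\}$ with $|J_s|=m_s$ and
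$\sum_{a\in J_s}x_a\le\sum_ax_a\pi_{as}+\max\{x_a:\pi_{as}>0\}$.
\end{lem}
\begin{proof}
Order the mass in column $s$ by decreasing $x_a$ and cut it into $m_s$ slots of mass one. This gives a doubly stochastic matrix between indices and slots, whose support contains a permutation. The $x_a$ assigned to a slot is at most the average in the preceding slot.
\end{proof}

\begin{lem}\label{smooth}
Let $A_0,A_1\succeq0$ be $m\times m$, with the same trace $t$ and norms at most $\mu$. Let $R$ be symmetric, with $I+R\otimes A_a\succ0$, $\|R\|^2\le\omega$ and $\|R\|_F^2\le\omega m$. Let $\mathcal L_a$ be the density of $N(0,I+R\otimes OA_aO^\top)$ relative to $N(0,I)$, averaged over Haar $O$. If $\omega t^2\le C_0$, then under $N(0,I)$ we have $\E|\mathcal L_0-\mathcal L_1|\le C\omega t\mu$, with $C$ depending only on $C_0$.
\end{lem}
\begin{proof}
We may assume that $m\ge2$, $\mu\le t$, and that $\eta=\omega t\mu$ is small. Gaussian integration gives
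$\E\mathcal L_a\mathcal L_b=\E\det(I-R^2\otimes A_aOA_bO^\top)^{-1/2}$.
The eigenvalues of the tensor product lie in $[0,\eta]$. If $U$ is their sum, then
\[
e^{\E U/2}\le\E\mathcal L_a\mathcal L_b\le\E e^{U/(2-2\eta)},\qquad \E U=\|R\|_F^2\,t^2/m .
\]
In fact the eigenvalues are at most $\eta'=\omega\mu^2\le\eta$, so the upper bound holds with $\eta'$ in place of $\eta$, and $\eta'\E U\le\eta^2$.

Now $U-\E U=\|R\|_F^2\tr(A_a^\circ OA_b^\circ O^\top)$, where $\circ$ denotes the traceless part. Let $G=OH$ be the polar decomposition of a standard normal $m\times m$ matrix. By invariance, $\E HA^\circ H=c_mA^\circ$ with $c_m=\E(H_{11}H_{22}+H_{12}^2)$. We have $c_m\ge m/C$, since $\E(\tr H)^2\ge m^3/C$ and $\E H_{11}^2\le m$. For $0\le s\le1$, Jensen's inequality gives
\[
\E e^{s(U-\E U)}\le\E\exp\{s\,c_m^{-1}\|R\|_F^2\tr(A_a^\circ GA_b^\circ G^\top)\}\le e^{C\eta^2},
\]
because the last trace is a centered combination of independent $\chi_1^2$ variables and $\|A_a\|_F^2\le t\mu$. Hence $\E\mathcal L_a\mathcal L_b=e^{\E U/2}(1+O(\eta^2))$ for all $a,b$, and $\E(\mathcal L_0-\mathcal L_1)^2\le C\eta^2$.
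\end{proof}

We turn to Theorem \ref{main}. By passing to subsequences, we assume that $\rho$, $p/N\to c$, $D$, each $\delta_a$ and the other deterministic quantities below converge, possibly to infinity. A lower triangular transformation brings any pair in $\mathcal H(\theta)$ to the form
\begin{equation}\label{norm}
\Sigma_1=I+\Delta/\rho,\qquad\Sigma_2=I-\Delta/\rb,
\end{equation}
where $\Delta$ has eigenvalues $\delta_a$. Both matrices and their inverses are bounded. Put
\[
\bar k=\min(p,N-\lceil N^{0.3}\rceil),\qquad D_1^2=\min_\pi\frac12\sum_{i\le\bar k}w_id_i^2,\qquad d_i=\sum_a\delta_a\pi_{ai}.
\]
Then $D_1\le D$. Also $D_1^2=\min\Psi_1+o(1)$, since $\sum_{i>\bar k}w_i\to0$.

The proof has six parts. Parts 1 and 2 prove the theorem when $c\ge1$ or $D_1\to\infty$. Parts 3 to 6 treat the remaining case.

\subsubsection*{Part 1. Proof that $\mathcal M\ge\Phi(D_1-z_\alpha)-o(1)$}

\emph{The weights.} We may assume $D_1>0$. Take a minimizer $d$ and set $h_i=w_id_i/(\sqrt2D_1)$ for $i\le\bar k$, and $h_i=0$ otherwise. Then $\langle h,h\rangle=1$. The diagonal of $\Delta$ is a feasible $d$, so first order optimality gives
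\begin{equation}\label{shift1}
\sum_ih_i\Delta_{ii}\ge\sqrt2D_1 .
\end{equation}
Feasibility is preserved when two coordinates of $d$ are exchanged or moved towards each other. The first operation shows that $d_i$ is nondecreasing for $i\le\bar k$, and the second that $h_i$ is nonincreasing. Thus $\lambda_k=h_k-h_{k+1}\ge0$. Also $h_i\ge h_1w_i/w_1$, so $\langle h,h\rangle=1$ forces $h_1\le C$. Summation by parts and the Cauchy--Schwarz inequality now give
\begin{equation}\label{lam}
\sum_k\lambda_k\le C,\qquad\sum_k\lambda_k(N-k)^{-1/2}\le C\sqrt{(\log N)/N}.
\end{equation}
For the rest of this part we discard the variables after the $\bar k$th. So $\Delta$ denotes its upper left $\bar k\times\bar k$ corner, and $\Delta_k$ its $k\times k$ corner. Put $\tau=\tr\Delta$ and $W_k=\tr(YF_k)$, and note that $|W_k|\le N$.

\emph{Integration by parts.} The law of the traces below is unchanged if $P$ is a uniformly random projection of rank $n_1$ and $X$ is rotated with it. Given $X$, the density of $P$ is then proportional to $\exp\{\tr(YM)/2\}$, where $M=X(\Sigma_2^{-1}-\Sigma_1^{-1})X^\top$. Let $A$ run over the matrices $e_se_t^\top-e_te_s^\top$, $s<t$, and let $\partial_A$ be the derivative with $\partial_AY=[A,Y]$. For a matrix function $Z$ of $Y$, put $\dv Z=\sum_A\partial_A\tr(AZ)$. We have
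\[
\sum_AAZA=Z^\top-(\tr Z)I,\qquad\sum_A\tr(AZ)\tr(AZ')=\tr\{(Z^\top-Z)Z'\}.
\]
Invariance of the uniform measure gives, for smooth scalar $\psi$,
\begin{equation}\label{ibp}
\E\Big[\psi\dv Z+\sum_A\tr(AZ)\partial_A\psi+\tfrac12\psi\tr\{(Z^\top-Z)[Y,M]\}\Big]=0 .
\end{equation}
Let $F$ be $F_k$ or $F(h)$, and $T=\tr(YF)$. Then $\dv(YF^i)=-N\tr(YF^i)$ and
\[
\dv(YFYF)=-(N+1)\tr(YFYF)+\tr(Y^2F^2)-T^2 .
\]
The choice $Z=YF$ yields
\begin{equation}\label{stein}
\E[\psi(T)(T-m)]=\E[\psi'(T)v],\quad m=\frac{\tr(PF\bar PM)}N,\quad v=\frac{2\tr(PF\bar PF)}N .
\end{equation}
For $F=F_k$ we write $m_k,v_k$ and $j=N-k$. Then $0\le v_k\le2N/j$.

\emph{The mean.} Write $O_*(V)$ for a quantity bounded by $\zeta V$, where each moment of $\zeta$ is uniformly bounded. Let $o$ be a unit eigenvector of $\Delta$ with eigenvalue $q-\rho$, and put $\bar q=1-q$. The matching eigenvalue of $\Sigma_2^{-1}-\Sigma_1^{-1}$ is $(q-\rho)/(q\bar q)$. The vector $x=Xo$ is $N(0,qP/\rho+\bar q\bar P/\rb)$ and is independent of $X(I-oo^\top)$.

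Let $o_k$ consist of the first $k$ coordinates of $o$, and suppose that $\nu=|o_k|>0$. Let $\Pi'$ be the projection on the orthogonal complement of $\{X_kb:b\perp o_k\}$, and write $X_ko_k/\nu=\nu x+y$. Then $(\Pi',y)$ is independent of $x$, and with $z=\Pi'(\nu x+y)$,
\[
\Pi_k=\Pi'-\frac{zz^\top}{|z|^2},\qquad\frac{\nu^2}{|z|^2}=o_k^\top(X_k^\top X_k)^{-1}o_k .
\]
Put $H=\tr(Y\Pi_k)=-jW_k/N$. Conditioning on $(\Pi',y)$, we find
\[
x^\top P\Pi'x=qj+O_*(\sqrt j+|H|),\quad x^\top P\Pi'\bar Px=O_*(\sqrt j),\quad x^\top P\Pi'y=O_*(|\Pi'y|),
\]
and $|\Pi'x|+|\Pi'Px|=O_*(\sqrt j)$. Anderson's inequality gives $\nu\sqrt j/|z|=O_*(1)$, and hence $|\Pi'y|=O_*(|z|)$. Therefore
\[
x^\top Pz/|z|=q\nu j/|z|+O_*(1+|H|/\sqrt j),
\]
and similarly with $\bar P$ and $\bar q$. Multiplying the two and using $|H|\le j$, we obtain
\[
-x^\top P\Pi_k\bar Px=q\bar q\,j^2\,o_k^\top(X_k^\top X_k)^{-1}o_k+O_*(\sqrt j+|H|).
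\]
This and the bound $|\Pi_kx|+|\Pi_kPx|=O_*(\sqrt j)$ also hold if $o_k=0$, since $x$ is then independent of $\Pi_k$. Summing over the eigenvectors shows that $m_k$ equals $j\tr\{\Delta_k(X_k^\top X_k)^{-1}\}$ up to the error in \eqref{mk} below. Now apply the same construction to the eigenvectors of $\Delta_k$, in the model with $k$ variables. There $\nu=1$, $y=0$ and $j/|z|^2=1+O_*(j^{-1/2}+|H|/j)$. Hence
\begin{equation}\label{mk}
m_k=\tr\Delta_k+O_*\big(\tau j^{-1/2}+\tau|W_k|/N\big).
\end{equation}

\emph{The case $\tau\le N^{0.45}$.} By \eqref{mk}, $m_k=O_*(\tau)$. So \eqref{stein} with $\psi(T)=T$ gives $\E W_k^2\le CN^{0.9}$, and then $\E|m_k-\tr\Delta_k|\le C\tau j^{-1/2}$. From now on let $F=F(h)$. By \eqref{lam}, $\E T^2\le CN^{0.9}$ and $\E|m-\sum h_i\Delta_{ii}|\to0$. By \eqref{inner},
\[
v=2+\tfrac2N\{(\rb-\rho)\tr(YF^2)-\tr(YFYF)\}.
\]
Apply \eqref{ibp} with $Z=YF^2$ or $Z=YFYF$, and $\psi=N^{-1}\tr Z$. Since $\|F\|_F^2=O(N)$, the function $\psi$ is bounded and the middle term is $O(N)$. For each $x$ as above, \eqref{lam} gives $|Fx|+|FPx|=O_*(\sqrt{N\log N})$, so the last term is $O_*(\tau N\log N)$. It follows that $\E(\tr Z)^2=o(N^2)$, and thus $\E|v-2|\to0$. By \eqref{stein} and Stein's characterization of the normal law, $T-\sum h_i\Delta_{ii}$ converges to $N(0,2)$, uniformly in $\Delta$.

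\emph{The case $\tau>N^{0.45}$.} Use \eqref{stein} for $W_{\bar k}$, with $0\le\psi\le1$ equal to one on $[-N^{0.4},N^{0.4}]$, supported on twice this interval, and with $|\psi'|\le CN^{-0.4}$. By \eqref{mk},
$\tau\{\E\psi(W_{\bar k})-o(1)\}\le2N^{0.4}+CN^{0.3}$.
So $|W_{\bar k}|>N^{0.4}$ with probability tending to one. Under $\mathcal H_0$ this probability tends to zero, because $\E_0W_{\bar k}^2\le2N^{0.7}$.

Reject if $T_1(h)>c_N$ or $|W_{\bar k}|>N^{0.4}$, where $c_N\to\sqrt2z_\alpha$ is chosen to give level $\alpha$. The claim follows from \eqref{shift1}. \qed

\subsubsection*{Part 2. Proof of the converse when $c\ge1$}

Assume that $D_1$ is bounded. We show that $D=D_1+o(1)$ and $\mathcal M\le\Phi(D_1-z_\alpha)+o(1)$.

Fix a small $\ep>0$. Cut $\{1,\ldots,\bar k\}$ into intervals $I_s$ with $\ep j_s\le|I_s|\le3\ep j_s$, where $j_s=N+1-\min I_s$. The remaining variables form a block $I_*$, which is left out of sums over $s$. Put
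\begin{equation}\label{om}
\omega_s=\Big(\sum_{i\in I_s}w_i^{-1}\Big)^{-1}.
\end{equation}
Then $\omega_s\asymp j_s/N$, and the $j_s$ decrease geometrically. For a minimizer $\pi$, let $\pi_{as}=\sum_{i\in I_s}\pi_{ai}$ and $t_s=\sum_a\delta_a\pi_{as}$. By the Cauchy--Schwarz inequality, $\sum\omega_st_s^2\le2D_1^2$.

\emph{Assigning the eigenvalues to blocks.} Let $J=\max(N-\bar k,\sqrt N)=o(N)$ and $\eta=(J/N)^{1/10}$. Choose a block $s_0$ with $j_{s_0}\asymp J$, and call a block early if $j_s\ge\eta N$. The early blocks have $\sum t_s\le C\eta^{-1/2}$, so indices with $\delta_a>\eta$ have mass at most $C\eta^{-3/2}$ in them. In block $s_0$ such indices have mass at most $t_{s_0}/\eta\le CN^{0.3}$, while $|I_{s_0}|\ge\sqrt N/C$. We can therefore exchange all early mass with $\delta_a>\eta$ for mass in $s_0$ with $\delta_a\le\eta$. No early $t_s$ increases, and $\omega_{s_0}^{1/2}t_{s_0}$ increases by at most $C\sqrt{J/(N\eta)}=o(1)$.

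Put $\mu_s=\eta$ for early blocks and $\mu_s=1$ otherwise, so that $\sum\omega_s\mu_s^2=O(\eta)$. Lemma \ref{round} assigns the $\delta_a$ to the blocks, including $I_*$. Those in block $s$ are at most $\mu_s$, and their sums, again called $t_s$, satisfy
\begin{equation}\label{assign}
\sum\omega_st_s^2\le2D_1^2+o(1),\qquad\sum\omega_st_s\mu_s\to0 .
\end{equation}
Spread each index uniformly over its block. The resulting $\pi$ has $\max g_{ab}\to0$, so $D^2\le(1+O(\ep))D_1^2+o(1)$.

\emph{The prior.} In \eqref{norm}, let $\Delta$ be block diagonal with the assigned eigenvalues, with independent Haar rotations in the blocks $I_s$ and no rotation in $I_*$. Discard the variables after the $N$th. For each block, reveal the residuals of its columns on all earlier columns. These residuals determine every $\Pi_k$.

Their likelihood ratio is $\mathcal L_*\prod\mathcal L_s$. Here $\mathcal L_s$ is, given the past, a density as in Lemma \ref{smooth}, and $R=R_s$ is the compression of $Y/(\rho\rb)$ to the current residual space. Under $\mathcal H_0$ that space is uniform of dimension $j_s\ge N^{0.3}$. A second moment computation, concentration and a net argument show that, with probability tending to one, for all blocks,
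\[
\|R_s\|_F^2=(1+o(1))\frac{j_s^2}{N\rho\rb},\qquad\|R_s\|^2\le\frac{Cj_s}N .
\]
In $I_*$ the covariance differs from $I$ by $O(N^{-0.1})$ in squared Frobenius norm, so $\mathcal L_*\to1$.

Let $\mathcal L_s'$ be the density with the block of $\Delta$ replaced by $t_sI/|I_s|$. By Lemma \ref{smooth} and \eqref{assign}, $\sum|\mathcal L_s-\mathcal L_s'|\to0$ in probability. Given the past, $\log\mathcal L_s'$ is a sum of independent terms $\frac12\{\xi\chi_1^2/(1+\xi)-\log(1+\xi)\}$. The numbers $\xi$ are the eigenvalues of $t_sR_s/|I_s|$, each repeated $|I_s|$ times, and they tend to zero uniformly. Over all blocks, $\frac12\sum\xi^2$ converges in probability to a constant $\sigma^2\le(1+O(\ep))\lim D_1^2$. Hence $\max_s|\log\mathcal L_s'|=O_P(1)$, and by the martingale central limit theorem the log likelihood ratio converges to $N(-\sigma^2/2,\sigma^2)$. The Neyman--Pearson lemma and Lemma \ref{HS} give $\mathcal M\le\Phi(\sigma-z_\alpha)+o(1)$. Let $\ep\to0$. \qed

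\medskip
From now on $c<1$ and $D_1$ is bounded. Then $w_i\asymp N$ for all $i\le p$, so $\sum\delta_a=O(1)$. The limits of the $\delta_a$ are nonincreasing and summable. We can thus choose numbers
\begin{equation}\label{eta}
\eta_r>\lim_N\delta_{r+1}\qquad\mbox{with}\qquad r\eta_r\to0\ \mbox{ as }r\to\infty .
\end{equation}
For fixed $S$, cut $\{1,\ldots,p\}$ into intervals $I_1,\ldots,I_S$ whose lengths differ by at most one. Define $\omega_s\asymp S$ by \eqref{om}.

\subsubsection*{Part 3. Proof of asymptotic normality when $c<1$}

For a word $\mathbf k=(k_1,\ldots,k_l)$ of right end points of blocks, let
\[
W_{\mathbf k}=\tr(YF_{k_1}\cdots YF_{k_l})-\E_0\tr(YF_{k_1}\cdots YF_{k_l}).
\]
By Lemma \ref{free}, under $\mathcal H_0$ these converge jointly to a Gaussian family $(Z_{\mathbf k})$. Let $E_k$ be the projection on the first $k$ coordinates of $\mathbb R^p$. We prove that, under any sequence of alternatives \eqref{norm}, jointly in $\mathbf k$,
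\begin{equation}\label{clt}
W_{\mathbf k}-\tr(\Delta E_{k_1}\cdots\Delta E_{k_l})\overset d\longrightarrow Z_{\mathbf k}.
\end{equation}

\emph{Finite rank.} Let $\Sigma_1=\Sigma_2+\Lambda\Lambda^\top$, where $\Lambda$ has a fixed number $r$ of columns and $\Sigma_2^{-1/2}\Lambda$ is bounded. We do not require \eqref{norm} here. Write $X=X^0+G\Lambda^\top$, where $X^0$ has independent $N(0,\Sigma_2)$ rows and $G$ has independent $N(0,P)$ columns. Put $\Gamma=G(G^\top G)^{-1/2}$. Let $\Lambda_k$ consist of the first $k$ rows of $\Lambda$, and let $\Sigma_{2,k}$ be the $k\times k$ corner of $\Sigma_2$.

With $U=X_k^\top\Gamma$, we have $X_k^\top X_k=UU^\top+K$, where $K\sim W_k(N-r,\Sigma_{2,k})$ is independent of $U$. So $\Gamma^\top\Pi_k\Gamma=(I+U^\top K^{-1}U)^{-1}$. Given $U$, the matrix $(U^\top K^{-1}U)^{-1}$ is Wishart with $N-k$ degrees of freedom and scale $(U^\top\Sigma_{2,k}^{-1}U)^{-1}$ \citep[Theorem 3.2.11]{Mui}. Also $U^\top\Sigma_{2,k}^{-1}U=kI+n_1\Lambda_k^\top\Sigma_{2,k}^{-1}\Lambda_k+o_P(N)$. Hence, if $\lim k/N\in(0,1)$,
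\begin{equation}\label{prof}
\Gamma^\top\Pi_k\Gamma=(1-k/N)(I+\rho\Lambda_k^\top\Sigma_{2,k}^{-1}\Lambda_k)^{-1}+o_P(1).
\end{equation}

Given $\Gamma$, the law of $X$ is invariant under rotations of $\Gamma^\perp$. We may therefore fix $(X,\Gamma)$ and write $Y=\rb\,\Gamma\Gamma^\top+Y'$, where $Y'$ is a Haar conjugated matrix on $\Gamma^\perp$ with trace $O(1)$. For deterministic unit vectors $x,y$ and bounded symmetric $B_i$ with traces $O(1)$,
\begin{equation}\label{iso}
x^\top Y'B_1Y'\cdots B_{l-1}Y'y\to0\quad\mbox{in probability}.
\end{equation}
Indeed, the variance is $O(1/N)$ by concentration. For the mean, use $\E\dv Z=0$ on $\Gamma^\perp$, with $Z=Y'B_1\cdots Y'yx^\top$. This expresses $N\,\E\tr Z$, up to $O(1)$, as a signed sum of terms $\E(\tr Z_1\tr Z_2)$ with $Z=Z_1Z_2$. Here $Z_1$ is a nonempty alternating product, whose trace is $o(N)$ by Lemma \ref{free}, and $\tr Z_2=O(1)$.

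Expand $\tr\prod_i(\rb\,\Gamma\Gamma^\top+Y')F_{k_i}$. Terms containing both $\Gamma\Gamma^\top$ and $Y'$ vanish in the limit by \eqref{iso}. The term containing only $Y'$ involves the compressions of the $F_k$ to $\Gamma^\perp$. These $F_k$ have $S+1$ common eigenspaces, with deterministic dimensions and eigenvalues, and each eigenspace has a subspace of codimension $r$ orthogonal to $\Gamma$. So, up to a rotation and a perturbation of bounded rank and norm, the compressions form a deterministic family that does not depend on $\Lambda$. By \eqref{iso} the perturbation changes the trace by $o_P(1)$. We compare with the case $\Lambda=0$, in which $\Gamma^\top F_k\Gamma\to0$, and obtain
\begin{equation}\label{fin}
W_{\mathbf k}-\tr\prod_i(\rb\,\Gamma^\top F_{k_i}\Gamma)\overset d\longrightarrow Z_{\mathbf k}.
\end{equation}
Under \eqref{norm}, $\Delta=\rho\rb\Lambda\Lambda^\top$ and $\Sigma_{2,k}=I-\rho\Lambda_k\Lambda_k^\top$. Then \eqref{prof} gives $\rb\,\Gamma^\top F_k\Gamma=\rho\rb\Lambda^\top E_k\Lambda+o_P(1)$, which proves \eqref{clt} for finite rank.

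\emph{General rank.} Write $\Delta=\Delta^0+\Delta'$, where $\Delta^0$ carries the $r$ largest eigenvalues and $\|\Delta'\|\le\eta_r$. For a standard normal matrix $Z$, realize the data as
\[
X(\Delta)=PZ(I+\Delta/\rho)^{1/2}+\bar PZ(I-\Delta/\rb)^{1/2}.
\]
With probability tending to one, $\|Z\|\le C\sqrt N$ and all singular values of $X(\Delta^0)$ exceed $\sqrt N/C$, with $C$ independent of $r$. For the latter, combine the bound $\Pr(|Xu|\le\ep\sqrt N)\le(C\ep)^N$ for unit $u$ with a net of size $(C/\ep)^p$, and use $c<1$.

On this event, the first derivative of $W_{\mathbf k}$ near $\Delta^0$ is an integral of traces containing bounded matrices and one factor of the increment. The second derivative has two such factors. Therefore
\[
W_{\mathbf k}(\Delta^0+\Delta')=W_{\mathbf k}(\Delta^0)+\tr(\Xi\Delta')+O(\|\Delta'\|_F^2),\qquad\|\Xi\|\le C,
\]
and $\|\Delta'\|_F^2=O(\eta_r)$. In each block choose a subspace of codimension $r$ orthogonal to the range of $\Delta^0$. The law of $\Xi$ is invariant under rotations of these subspaces. Let $\xi_s$ be the normalized trace of $\Xi$ on the $s$th one. Concentration, applied to each eigenvector of $\Delta'$, gives
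\[
\tr(\Xi\Delta')=\sum_s\xi_s\sum_{i\in I_s}\Delta'_{ii}+O(r\eta_r)+o_P(1).
\]
Replace $\Delta'$ by a nonnegative matrix of bounded rank, with norm at most $\eta_r$ and the same block traces. Both terms on the left of \eqref{clt} change by $O(r\eta_r)+o_P(1)$. The finite rank case and \eqref{eta} complete the proof. \qed

\subsubsection*{Part 4. Proof that $\mathcal M\ge\Phi(D-z_\alpha)-o(1)$ when $c<1$}

Consider nonnegative arrays $(\pi_{as})$ with row sums one and column sums $|I_s|$. Define $\Psi_L$ by \eqref{Psi} with $g_{ab}=\delta_a\delta_b\sum_s\omega_s\pi_{as}\pi_{bs}$, and let $D_{S,L}^2$ be its minimum. By convexity, this is the minimum of the original $\Psi_L$ when $w_i$ is replaced on $I_s$ by $\omega_s|I_s|=(1+O(1/S))w_i$.

If $\Psi_L\le C$ and $L$ is large in terms of $C$, then $\sum g_{ab}\le2C$ and $\max g_{ab}$ is bounded away from one. In that case:
\begin{equation}\label{stab}
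\parbox{0.85\textwidth}{$\Psi_\infty-\Psi_L$ is exponentially small in $L$, and multiplying the $g_{ab}$ by factors at most $1+\ep$ adds $O(\ep)$ to $\Psi_\infty$ for small $\ep$.}
\end{equation}
Hence $\Phi(D_{S,L}-z_\alpha)-\Phi(D-z_\alpha)\to0$ as $S,L\to\infty$, uniformly in large $N$.

We may assume $\lim D_{S,L}>0$. Take a minimizer $\pi$, and form $\mathcal T$ as in \eqref{stat} with $h_a=\delta_a\omega_s\pi_{as}$ on $I_s$. After centering, $\mathcal T$ is a linear combination of finitely many $W_{\mathbf k}$ with bounded coefficients. By Lemma \ref{free} and \eqref{inner}, $T_l(h_a)$ and $T_l(h_b)$ have asymptotic covariance $2l\langle h_a,h_b\rangle^l=2l\,g_{ab}^l$. So $\mathcal T$ has asymptotic variance $D_{S,L}^2$.

Let $o_b$ be the eigenvectors of $\Delta$, and put $\pi'_{bs}=\sum_{i\in I_s}o_{bi}^2$, a feasible array. For $H\succeq0$ we have $\tr H^l\ge\sum_b(o_b^\top Ho_b)^l$. Apply this to $H=\Delta^{1/2}\diag(h_a)\Delta^{1/2}$. By \eqref{clt}, the mean shift of $\mathcal T$ is
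\[
\sum_{l\le L}\frac1{2l}\sum_a\tr\{(\Delta\diag h_a)^l\}\ \ge\
\sum_{l\le L}\frac1{2l}\sum_{a,b}\Big(\delta_a\delta_b\sum_s\omega_s\pi_{as}\pi'_{bs}\Big)^l .
\]
The right side is convex in $\pi'$, and its gradient at $\pi'=\pi$ is $\frac12\nabla\Psi_L(\pi)$. It is therefore minimized at $\pi'=\pi$, where it equals $D_{S,L}^2$. So the level $\alpha$ test based on $\mathcal T$ has power at least $\Phi(D_{S,L}-z_\alpha)-o(1)$ along every sequence in $\mathcal H(\theta)$. Let $S,L\to\infty$. \qed

\subsubsection*{Part 5. Proof of a power bound for finite rank priors}

Fix $r$ and convergent nonnegative diagonal $r\times r$ matrices $B_1,\ldots,B_S$. Let $\Sigma_2=I$ and $\Sigma_1=I+\Lambda\Lambda^\top$, where the rows of $\Lambda$ in $I_s$ form $Q_sB_s^{1/2}$ and the $Q_s$ are independent uniform orthonormal $r$-frames.

Let $\vartheta_a$ be the continuous function on $[0,1]$ that starts at one, increases linearly by $\lim(B_s)_{aa}$ on $[(s-1)c/S,sc/S]$, and is constant on $[c,1]$. In this part, put
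\[
e_a=\delta\circ\vartheta_a,\qquad g_{ab}=\frac1{\rho\rb}\int_0^1(1-x)^2e_a'e_b'\,dx,\qquad\sigma^2=-\frac12\sum_{a,b}\log(1-g_{ab}).
\]
We prove the following claim.
\begin{equation}\label{claim}
\parbox{0.85\textwidth}{If $\max g_{aa}<1$, every level $\alpha$ test based on $(\Pi_k)$ has average power at most $\Phi(\sigma-z_\alpha)+o(1)$ under this prior.}
\end{equation}
We reduce the problem to that of a frame planted in a random subspace (compare \citealp{MW}). We then bound a conditioned second moment, as in \citet{PWBM}, and identify the limit by the argument of \citet{Jan}, which \citet{BM} use for spiked models.

\emph{Step 1: the second moment.} Replace each $Q_s$ by a matrix $\Xi_s$ with independent $N(0,1/|I_s|)$ entries. Let $\mathcal A$ be the event that $\|\Xi_s^\top\Xi_s-I\|\le\ep/\sqrt N$ for all $s$. For fixed $\ep$ its probability is bounded below. Given $\mathcal A$, the polar factors of the $\Xi_s$ are uniform frames, and passing to them changes $\Sigma_1$ by $O(\ep/\sqrt N)$ in Frobenius norm. This changes the law of $X$ by $O(\ep)$ in total variation. So it suffices to treat the normal prior conditioned on $\mathcal A$.

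Append $N-p$ independent standard normal columns to $X$, and let $V=(v_1,\ldots,v_N)$ be the Gram--Schmidt basis of the columns. Under $\mathcal H_0$ it is Haar. With $G,\Gamma$ as in Part 3, put
\[
\gamma_i=\Gamma^\top v_i,\qquad C_k=\Gamma^\top\Pi_k\Gamma=\sum_{i>k}\gamma_i\gamma_i^\top,\qquad
\beta_a(x)=\frac{1-x}{1+\rho(\vartheta_a(x)-1)}=(1-x)\Big(1-\frac{e_a(x)}\rb\Big).
\]
By \eqref{prof} and the monotonicity of $C_k$, there is a sequence $\ep_N\to0$ for which the event
\[
\mathcal E=\Big\{\|G^\top G/n_1-I\|\le\ep_N,\ \ \max_k\|C_k-\diag\beta_a(k/N)\|\le\ep_N\Big\}
\]
has probability tending to one. Let $\mathcal L$ be the density of $V$ given $\mathcal A\cap\mathcal E$, relative to Haar measure.

By rotation invariance, $\mathcal L(V)$ is the average of $\varphi^*(V^\top\Gamma)$ over uniform frames $\Gamma$ in the range of $P$. Here $\varphi^*$ is the conditional density of $V^\top\Gamma$ relative to uniform frames in $\mathbb R^N$. Put $\Upsilon(R)=-\log\det(I-RR^\top)$. The matrix of inner products of two independent uniform $r$-frames in $\mathbb R^n$ has the classical density
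\begin{equation}\label{corner}
a_n\exp\{-(n-2r-1)\Upsilon(R)/2\},\qquad a_n\sim(n/2\pi)^{r^2/2}.
\end{equation}
For Haar $V$ and independent $\Gamma,\Gamma'$, the pair $(V^\top\Gamma,V^\top\Gamma')$ is jointly rotation invariant, and its inner products follow \eqref{corner} with $n=n_1$. Its density relative to two independent uniform frames is thus the ratio of \eqref{corner} for $n=n_1$ and $n=N$. Hence
\begin{equation}\label{second}
\E_0\mathcal L^2=(\rho^{r^2/2}+o(1))\,\E\big[e^{n_2\Upsilon(R)/2}\bigm|\mathcal A,\mathcal E,\mathcal A',\mathcal E'\big],\qquad R=\sum_i\gamma_i\gamma_i'^\top,
\end{equation}
where primes on random objects denote an independent copy.

\emph{Step 2: small $R$.} Put $f_a=-\beta_a'=(\beta_a+\rho\vartheta_a'\beta_a^2)/(1-x)$ and $\kappa_{ab}=\int_0^1f_af_b$. Since $f_a-1=\{(1-x)e_a\}'/\rb$, integration by parts gives $\kappa_{ab}=1+\rho g_{ab}/\rb$. That is,
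\begin{equation}\label{kap}
1-\rb\kappa_{ab}=\rho(1-g_{ab})>0 .
\end{equation}
We first work without conditioning on $\mathcal A$. For $i\in I_s$, let $\Omega_i=(G^\top G)^{1/2}B_s(G^\top G)^{1/2}/|I_s|$ and $j_i=N-i+1$. Given $G$ and $v_1,\ldots,v_{i-1}$, we have $v_i=K^{1/2}u/|K^{1/2}u|$. Here $u$ is uniform on the unit sphere of the range of $\Pi_{i-1}$, and $K$ is the compression of $I+\Gamma\Omega_i\Gamma^\top$ to that space. As $|K^{1/2}u|\ge1$ and $u$ is symmetric, the conditional law of $\gamma_i$ satisfies
\[
\E e^{t^\top\gamma_i}\le\exp\{t^\top(C_{i-1}+C_{i-1}\Omega_iC_{i-1})t/(2j_i)\}.
\]
The last $N-p$ rows of $V^\top\Gamma$ form $QC_p^{1/2}$, for an independent uniform frame $Q$. Comparison with a normal matrix through its polar decomposition gives $\E e^{\tr(H^\top Q)}\le\exp\{(1+o(1))\|H\|_F^2/(2N-2p)\}$ for every $H$.

Condition on the second copy and use the exponential supermartingale given by these bounds. On $\mathcal E\cap\mathcal E'$, its variance term for $\sqrt N\tr(\Theta^\top R)$ is
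\[
\sum_{a,i}f_a(i/N)(\Theta\gamma_i')_a^2+o(\|\Theta\|_F^2)=\sum_{a,b}\kappa_{ab}\Theta_{ab}^2+o(\|\Theta\|_F^2).
\]
Integrating over $\Theta$ with independent $N(0,u)$ entries, we get, for $u\max\kappa_{ab}<1$,
\begin{equation}\label{small}
\E\big[e^{uN\|R\|_F^2/2};\mathcal E,\mathcal E'\big]\le\prod_{a,b}(1-u\kappa_{ab})^{-1/2}+o(1).
\end{equation}

The same bound holds given $\mathcal A\cap\mathcal A'$. To see this, note that changing the sign of a column of $X$ and of the matching row of $\Xi_s$ preserves the joint law and $\mathcal A$, and flips $\gamma_i$. Condition on everything except these signs and $Q$ in the first copy. Then $\sqrt N\tr(\Theta^\top R)$ is sub-Gaussian, with variance term $N\sum_{i\le p}(\gamma_i^\top\Theta\gamma_i')^2$ plus the earlier term for $Q$. The conditional fourth moments of the $\gamma_i$ are $O(N^{-2})$ when $G^\top G/N$ is bounded, so this quadratic form in $\Theta$ differs from its compensator by $o_P(1)$. It is therefore at most $(1+o(1))\sum\kappa_{ab}\Theta_{ab}^2$ outside an event of probability $o(1)$. The exceptional event contributes $o(1)$, by H\"older's inequality and \eqref{small} with a slightly larger $u$.

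\emph{Step 3: large $R$.} We show that, for each $\eta>0$,
\begin{equation}\label{large}
\E\big[e^{n_2\Upsilon(R)/2};\ \|R\|_F>\eta,\ \mathcal E,\mathcal E'\big]\to0 .
\end{equation}
The conditional density of $v_i$ on its sphere is $(\det K)^{-1/2}(v_i^\top K^{-1}v_i)^{-j_i/2}$. So, given $G^\top G$, the density of $V^\top\Gamma$ is
\[
\varphi=\prod_{i\le p}\det(I+\Omega_iC_{i-1})^{(j_i-1)/2}\det(I+\Omega_iC_i)^{-j_i/2}.
\]
As $\Omega_i$ is constant on each of the $S$ blocks, the exponents cancel up to $O(1)$ except at block ends. Thus, for the values of $G^\top G$ allowed by $\mathcal E$, the function $\log\varphi$ is $O(N)$-Lipschitz in $(C_k)$ for the norm $\max_k\|C_k\|$.

Cut $\{1,\ldots,N\}$ into $M$ intervals of nearly equal lengths $N_m$. On $\mathcal E$, rotating the rows of $V^\top\Gamma$ within these intervals changes each $C_k$ by $O(1/M)$. Hence $\varphi\le e^{CN/M}\bar\varphi$ on $\mathcal E$, where $\bar\varphi$ is the average of $\varphi$ over these rotations and $C$ does not depend on $M$. Let $U_m^2$ be the sum of $\gamma_i\gamma_i^\top$ over the $m$th interval, with $U_m\succeq0$. Under $\bar\varphi$ in both copies, given all $U_m,U_m'$,
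\[
R=\sum_mU_mR_mU_m',
\]
where the $R_m$ are independent with density \eqref{corner} for $n=N_m$. We need only the values of $U_m,U_m'$ allowed by $\mathcal E\cap\mathcal E'$.

The linear map $(R_m)\mapsto R$ is a contraction in operator norm, since $\sum U_m^2=\sum U_m'^2=I$. For the squared norms $\sum N_m\|R_m\|_F^2$ and $n_2\|R\|_F^2$, its squared norm is
\[
\Big\|\sum_m\frac{n_2}{N_m}U_m^2\otimes U_m'^2\Big\|\le\rb\max_a\kappa_{aa}+o(1),
\]
by the Cauchy--Schwarz inequality. By \eqref{kap} this is at most some $\nu<1$ that does not depend on $M$. Riesz--Thorin interpolation for Schatten norms with weighted traces gives $n_2\tr(RR^\top)^l\le\nu\sum N_m\tr(R_mR_m^\top)^l$ for all $l\ge1$. Dividing by $l$ and summing, we obtain
\[
n_2\Upsilon(R)\le\nu\sum_mN_m\Upsilon(R_m).
\]
Choose $s>1$ with $s\nu<1$. By \eqref{corner}, $\E[e^{sn_2\Upsilon(R)/2};\mathcal E,\mathcal E']\le e^{2CN/M}N^{O(1)}$ for each $M$. So this expectation is at most $e^{o(N)}$. Since $\Upsilon(R)\ge\|R\|_F^2$, \eqref{large} follows.

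\emph{Step 4: the limit.} If $\|R\|_F\le\eta$, then $\Upsilon(R)\le\|R\|_F^2/(1-\eta^2)$. Combining \eqref{second}--\eqref{large} and letting $\eta\to0$, we find
\[
\limsup\E_0\mathcal L^2\le\rho^{r^2/2}\prod_{a,b}(1-\rb\kappa_{ab})^{-1/2}=e^{\sigma^2}.
\]
Form $\mathcal T$ as in \eqref{stat}, centered under $\mathcal H_0$, with $L$ large and with $h_a$ a fine step approximation to $(1-x)^2e_a'(x)/(\rho\rb)$ at $x=i/N$. By \eqref{prof}, $\rb\,\Gamma^\top F(h_a)\Gamma\to\diag_b(\int h_ae_b')$. By Lemma \ref{free} and \eqref{fin}, applied given $\Lambda$, the limit laws of $\mathcal T$ under $\mathcal H_0$ and under $\mathcal L$ can be made arbitrarily close to $N(0,\sigma^2)$ and $N(\sigma^2,\sigma^2)$. Let $\psi(x)=\min(e^{x-\sigma^2/2},C)$ with $C$ large. Then
\[
\E_0\{\mathcal L-\psi(\mathcal T)\}^2=\E_0\mathcal L^2-2\E_0\{\mathcal L\psi(\mathcal T)\}+\E_0\psi(\mathcal T)^2
\]
has an arbitrarily small upper limit, since the last two expectations approach $e^{\sigma^2}$. Hence $\log\mathcal L$ converges to $N(-\sigma^2/2,\sigma^2)$ under $\mathcal H_0$. The Neyman--Pearson lemma gives \eqref{claim}. \qed

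\subsubsection*{Part 6. Proof of the converse when $c<1$}

We may assume that $D$ is bounded. Fix large $S,L$, let $\pi$ be the minimizer from Part 4, and then fix a large $r$. We build a prior on $\mathcal H(\theta)$ with $\Sigma_2=I$.

Apply Lemma \ref{round} with $x_a=\delta_a$ for $a>r$ and $x_a=0$ otherwise. Remove the first $r$ and the last $r(S-1)$ indices, and move at most $rS$ others so that $|J_s|=|I_s|-r$. Then
\begin{equation}\label{tot}
\sum_{a\in J_s}\delta_a\le\sum_{a>r}\delta_a\pi_{as}+O(r\eta_r).
\end{equation}
Choose independent uniform orthonormal bases $u_{s1},u_{s2},\ldots$ of the blocks. For $a\le r$, define $B_{sa}\ge0$ and $\lambda_a$ by
\[
\delta\Big(1+\sum_{s'\le s}B_{s'a}\Big)=\delta_a\sum_{s'\le s}\pi_{as'},\qquad\lambda_a=\sum_sB_{sa}^{1/2}u_{sa}.
\]
The $\lambda_a$ are orthogonal, and $|\lambda_a|^2=\theta_a-1$. Let $\Sigma_1$ have eigenvalue $\theta_a$ along $\lambda_a$. Give the vectors $u_{si}$, $i>r$, the eigenvalues $\theta_a$, $a\in J_s$. Put the last $r(S-1)$ eigenvalues on the remaining subspace. This prior is supported on $\mathcal H(\theta)$.

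The last $r(S-1)$ eigenvalues are $1+O(1/N)$, so replacing them by one costs $o(1)$ in total variation. Next, given the $u_{sa}$ with $a\le r$, apply Lemma \ref{smooth} with $R=P$ to the rest of each block. It allows us to replace the numbers $\theta_a-1$, $a\in J_s$, by a bounded number of equal values, each at most $\eta_r$, with the same sum. The cost is $O(\eta_r)$ in total variation. The resulting prior has the form treated in Part 5.

Let $d_{as}$ be the increment of $e_a$ over block $s$ for this prior. For $a\le r$, we have $d_{as}=\lim\delta_a\pi_{as}=O(S^{-1/2})$, because $\omega_s\delta_a^2\pi_{as}^2<1$. The new spikes have $d_{as}=O(\eta_r)$, and their sum in block $s$ obeys the bound \eqref{tot}. So each $e_a'$ is constant on each block up to a factor $1+O(S^{-1/2})$, and the $g_{ab}$ of Part 5 satisfy
\[
g_{ab}\le(1+O(S^{-1/2}))\lim\sum_s\omega_sd_{as}d_{bs}.
\]
Consider $\Psi_\infty$ for the sums on the right, without the factor in front. Its term $l=1$ is at most $\lim\Psi_1(\pi)+O(r\eta_r)$. Its terms with $l\ge2$ and $a,b\le r$ also occur in $\lim\Psi_\infty(\pi)$, and the other terms with $l\ge2$ sum to $O(\eta_r)$. By \eqref{stab} and \eqref{eta}, we have $\max g_{aa}<1$ and $\sigma^2\le\lim D^2+\ep$, for any prescribed $\ep>0$, once $S,L$ and then $r$ are large.

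Lemma \ref{HS} and \eqref{claim} now give $\limsup\mathcal M\le\Phi(\lim D-z_\alpha)$. Together with Parts 1, 2 and 4, this proves Theorem \ref{main}. \qed

\begin{thebibliography}{99}\small
\bibitem[Banerjee and Ma(2018)]{BM} Banerjee, D. and Ma, Z. (2018). Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. arXiv:1804.00567.
\bibitem[Cai et~al.(2013)]{CLX} Cai, T.~T., Liu, W. and Xia, Y. (2013). Two-sample covariance matrix testing and support recovery in high-dimensional and sparse settings. \emph{J. Amer. Statist. Assoc.} 108.
\bibitem[Cai and Ma(2013)]{CM} Cai, T.~T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. \emph{Bernoulli} 19.
\bibitem[Eaton and George(2021)]{EG} Eaton, M.~L. and George, E.~I. (2021). Charles Stein and invariance: beginning with the Hunt--Stein theorem. \emph{Ann. Statist.} 49.
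\bibitem[Giri and Kiefer(1964)]{GK} Giri, N. and Kiefer, J. (1964). Local and asymptotic minimax properties of multivariate tests. \emph{Ann. Math. Statist.} 35.
\bibitem[Hansen et~al.(2026)]{HPT} Hansen, P.~R., Ploberger, W. and Tong, C. (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.
\bibitem[Janson(1995)]{Jan} Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. \emph{Combin. Probab. Comput.} 4.
\bibitem[Johnstone and Onatski(2020)]{JO} Johnstone, I.~M. and Onatski, A. (2020). Testing in high-dimensional spiked models. \emph{Ann. Statist.} 48.
\bibitem[Koo et~al.(2019)]{Koo} Koo, T., Cho, S. and Lim, J. (2019). An invariant test for equality of two large scale covariance matrices. arXiv:1911.06006.
\bibitem[Lehmann and Romano(2005)]{LR} Lehmann, E.~L. and Romano, J.~P. (2005). \emph{Testing Statistical Hypotheses}, 3rd ed. Springer.
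\bibitem[Li and Chen(2012)]{LC} Li, J. and Chen, S.~X. (2012). Two sample tests for high-dimensional covariance matrices. \emph{Ann. Statist.} 40.
\bibitem[Mao and Wein(2021)]{MW} Mao, C. and Wein, A.~S. (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
\bibitem[Mingo and Popa(2013)]{MP} Mingo, J.~A. and Popa, M. (2013). Real second order freeness and Haar orthogonal matrices. \emph{J. Math. Phys.} 54.
\bibitem[Muirhead(1982)]{Mui} Muirhead, R.~J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.
\bibitem[Nadakuditi and Silverstein(2010)]{NS} Nadakuditi, R.~R. and Silverstein, J.~W. (2010). Fundamental limit of sample generalized eigenvalue based detection of signals in noise using relatively few signal-bearing and noise-only samples. \emph{IEEE J. Sel. Top. Signal Process.} 4.
\bibitem[Onatski et~al.(2014)]{OMH} Onatski, A., Moreira, M.~J. and Hallin, M. (2014). Signal detection in high dimension: the multispiked case. \emph{Ann. Statist.} 42.
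\bibitem[Perry et~al.(2016)]{PWBM} Perry, A., Wein, A.~S., Bandeira, A.~S. and Moitra, A. (2016). Optimality and sub-optimality of PCA for spiked random matrices and synchronization. arXiv:1609.05573.
\bibitem[Shmoys and Tardos(1993)]{ST} Shmoys, D.~B. and Tardos, \'E. (1993). An approximation algorithm for the generalized assignment problem. \emph{Math. Program.} 62.
\bibitem[Zhang et~al.(2019)]{Zhang19} Zhang, Q., Hu, J. and Bai, Z. (2019). Invariant test based on the modified correction to LRT for the equality of two high-dimensional covariance matrices. \emph{Electron. J. Stat.} 13.
\bibitem[Zhang et~al.(2020)]{Zhang20} Zhang, Q., Hu, J. and Bai, Z. (2020). Modified Pillai's trace statistics for two high-dimensional sample covariance matrices. arXiv:2001.00397.
\end{thebibliography}

\end{document}
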